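# On the size of the correction in functions of Hermitian Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $a(z)=\sum_{i\in\mathbb Z}a_iz^i$ be real and continuous on the unit circle, let $T(a)$ be the associated semi-infinite Toeplitz matrix, and let $s_1\ge s_2\ge\cdots$ be the singular values of the Hankel matrix $(a_{i+j-1})$. Write $f(T(a))=T(f(a))+E_{f(a)}$. We prove that if $f''\ge\mu>0$ on the range of $a$, then the $n$ largest singular values of $E_{f(a)}$ add up to at least $\frac{\mu}{48}(s_1^2+\dots+s_n^2)$, for every $n$. If also $f''\le M$, the reverse inequality holds with a universal multiple of $M$. This determines the order of the correction in every unitarily invariant norm. The lower bound fails for block symbols of unrestricted size. For every continuous $f$ we also find the worst-case order of the $n$th singular value, given a bound on the $\ell^q$ mean of $s_1,\dots,s_n$ with $q>1$. A tridiagonal example shows that, for bounded $f''$, the resulting Schatten class estimates hold exactly for $p>1/2$.

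## 1. Introduction

Quasi-Toeplitz arithmetic stores a function of a Toeplitz matrix in the form
$$f(T(a))=T(f(a))+E_{f(a)},$$
and replaces the correction $E_{f(a)}$ by a matrix of low rank. The cost of this representation depends on the singular values $\sigma_j(E_{f(a)})$.

For a power series $f(x)=\sum f_ix^i$ with radius of convergence larger than $\|a\|_{\mathcal W}$, Bini, Massei and Meini [3, Theorem 3.2] proved that
$$\|E_{f(a)}\|_{\mathcal F}\le\tfrac12\|a'\|_{\mathcal W}^2\,\widehat f''(\|a\|_{\mathcal W}),\qquad \widehat f(x)=\sum|f_i|x^i. \tag{1.1}$$
Here $\|\cdot\|_{\mathcal F}$ is the sum of the moduli of the entries, and $\|\cdot\|_{\mathcal W}$ is the Wiener norm. The exponential is treated in [4]. The estimate resembles a Taylor remainder: a second derivative multiplies a quantity that is quadratic in the symbol. We ask how far an estimate of this kind can be lowered. In particular, can cancellation make the correction of $\exp(T(a))$, say, much smaller than that of $T(a)^2$?

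The closest earlier results concern traces and upper bounds. Widom [18] found a formula for the trace of the correction. Peller [13] proved that the correction is trace class when $a$ is real, $\sum s_j^2<\infty$, and $f$ is in the Besov class $B^2_{\infty,1}$; see [16] for an account of both. For $1<p<\infty$, upper bounds on the Schatten $p$-norm in terms of $\sup|f''|$ follow from the general perturbation theory of [15]. That theory does not extend to $p=1$ [7]. Singular value estimates for Hölder functions of perturbed operators are given in [2].

A lower bound for uniformly convex $f$ follows from Widom's formula, but only in the trace norm. The operator Jensen inequality [11] gives lower bounds when $f-cx^2$ is operator convex for some $c>0$, a condition that excludes the exponential.

Our first result is a lower bound which needs only ordinary convexity. Together with its converse, it reads
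$$\frac{\mu}{48}\,|||T(a^2)-T(a)^2|||\ \le\ |||E_{f(a)}|||\ \le\ CM\,|||T(a^2)-T(a)^2|||. \tag{1.2}$$
This holds for every real continuous symbol and every unitarily invariant norm, with a universal constant $C$. The left inequality assumes $f''\ge\mu>0$ on the range of $a$, and the right one assumes $|f''|\le M$ there. We show by an example that the left inequality has no analogue for block Toeplitz matrices with a constant independent of the block size.

The right inequality comes from a result on individual singular values. Let $f$ be any continuous function on a compact interval $\mathcal I$, and let $\omega_2$ be the second modulus of smoothness. For $q>1$, $\delta>0$ and every $n$, we prove
$$\tfrac12\,\omega_2(f,\delta)\le\sup\Big\{\sigma_n(E_{f(a)}):\ a(\mathbb T)\subset\mathcal I,\ \frac1n\sum_{j\le n}s_j^q\le\delta^q\Big\}\le C_q\,\omega_2(f,\delta). \tag{1.3}$$
The upper bound also holds for finite Toeplitz matrices, uniformly in their size. It is false for $q<1$. For real symbols with $\|a'\|_{\mathcal W}<\infty$ and bounded $f''$, it gives $\sigma_n(E_{f(a)})=O(n^{-2+\epsilon})$ for each $\epsilon>0$, and the exponent 2 cannot be increased.

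We do not treat complex symbols or arguments that already carry a correction. Our upper bounds concern singular values, not the entrywise norm in (1.1).

Section 2 collects the tools. Section 3 proves the lower bound in (1.2) and gives the block example. Section 4 proves (1.3), derives the upper bound in (1.2), and gives the tridiagonal example. Section 5 lists what remains open.

## 2. Definitions and preliminaries

We write $\mathbb T$ for the unit circle, $\mathbb D$ for the open unit disk and $\mathbf i$ for the imaginary unit. Unless stated otherwise, $\mathcal I$ is a compact real interval, and $a:\mathbb T\to\mathcal I$ and $f:\mathcal I\to\mathbb R$ are continuous. The condition $f''\ge\mu$ means that $f-\mu x^2/2$ is convex. The condition $|f''|\le M$ means that $f'$ is $M$-Lipschitz. We set
$$\omega_2(f,\delta)=\sup\{|f(x-h)-2f(x)+f(x+h)|:\ 0\le h\le\delta,\ x\pm h\in\mathcal I\}.$$
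The following smoothing result is in [8, Chapter 6, Theorem 2.4].

**Theorem 2.1.** *For every $\delta>0$ there is a function $g$ with Lipschitz derivative on $\mathcal I$ such that $\|f-g\|_\infty+\delta^2\|g''\|_\infty\le C\omega_2(f,\delta)$, where $C$ is universal.*

### 2.1. Singular values

For a bounded operator $X$ with operator norm $\|X\|$, let
$$\sigma_j(X)=\min_{\operatorname{rank}R<j}\|X-R\|,\qquad \|X\|_{p,n}=\Big(\frac1n\sum_{j=1}^n\sigma_j(X)^p\Big)^{1/p}.$$
Then $\sigma_n(X)\le\|X\|_{p,n}\le\|X\|$ and $\|YXZ\|_{p,n}\le\|Y\|\,\|X\|_{p,n}\|Z\|$. We use three standard facts [9, Section 4]:

- $\|\cdot\|_{p,n}$ is a norm for $p\ge1$;
- $\|\cdot\|_{p,n}^p$ is subadditive for $0<p\le1$;
- $\|XY\|_{p,n}\le\|X\|_{p_1,n}\|Y\|_{p_2,n}$ when $1/p=1/p_1+1/p_2$.

The formula $\sigma_n(X)=\sup_{\dim S=n}\min_{x\in S,\|x\|=1}\|Xx\|$ shows that $\sigma_n$ is lower semicontinuous under strong convergence.

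A unitarily invariant norm $|||\cdot|||$ is a symmetric gauge function of the singular values, with the value $+\infty$ allowed. By Ky Fan's dominance theorem, if $\|X\|_{1,n}\le\|Y\|_{1,n}$ for all $n$, then $|||X|||\le|||Y|||$ for all such norms.

### 2.2. Toeplitz and Hankel operators

As in [3], put $T(a)=(a_{j-i})_{i,j\ge1}$, $a^+(z)=\sum_{i\ge1}a_iz^i$ and $H(a^+)=(a_{i+j-1})_{i,j\ge1}$. We abbreviate $H=H(a^+)$ and $s_j=\sigma_j(H)$. Since $a$ is real,
$$T(a^2)-T(a)^2=H^*H .$$
The leading $m\times m$ block of $T(a)$ is $T_m(a)$, and $E^{(m)}_{f(a)}=f(T_m(a))-T_m(f(a))$.

Let $P$ be the orthogonal projection of $L^2(\mathbb T)$, with normalized measure, onto the Hardy space $\mathcal H^2$, and let $Q=I-P$. A bounded function also denotes the operator of multiplication by it. The matrix of $PaP$ on $\mathcal H^2$ is the transpose of $T(a)$. Transposition commutes with $f$ and preserves singular values, so in the scalar proofs we identify $T(a)$ with $PaP$. Note that $s_j=\sigma_j(QaP)=\sigma_j(PaQ)$.

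The theorems of Nehari and of Adamyan, Arov and Krein [1], [14, Chapters 1 and 4] give the following statement.

**Theorem 2.2.** *For $u\in L^\infty(\mathbb T)$ and $j\ge1$ there is $\varphi\in L^\infty(\mathbb T)$ such that $\|\varphi\|_\infty\le\sigma_j(QuP)$ and $\operatorname{rank}Q(u-\varphi)P<j$.*

## 3. Convex functions: a lower bound for every symbol

We first show that the quadratic form of the correction has a sign at the reproducing kernels
$$k_w(z)=\frac{\sqrt{1-|w|^2}}{1-\bar wz},\qquad w\in\mathbb D.$$
These are unit vectors, and $|\langle x,k_w\rangle|^2=(1-|w|^2)|x(w)|^2$ for $x\in\mathcal H^2$. For real bounded $b$, let $\langle b\rangle_w=\langle T(b)k_w,k_w\rangle$ be its Poisson integral, and set
$$v_b(w)=\tfrac12\big(\langle b^2\rangle_w-\langle b\rangle_w^2\big)\ge0.$$

The next proof identifies the spectral measure of $T(a)$ at $k_w$ with the law of a random average of $a$. It uses the Markov–Krein, or Cifarelli–Regazzini, identity [6], whose standard derivation we include.

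**Lemma 3.1.** *Let $f=g^2+h$, where $g$ and $h$ are continuous and convex on $\mathcal I$ and $g\ge0$. Then $\langle -E_{f(a)}k_w,k_w\rangle\ge v_{g(a)}(w)$ for every $w\in\mathbb D$.*

*Proof.* Both sides are continuous under uniform convergence of the symbol. We may therefore replace $a$ by a step function with values $x_1,\dots,x_r\in\mathcal I$. Let $p_i>0$ be the integral of $|k_w|^2$ over the set where $a=x_i$, so that $\sum p_i=1$.

For small real $t$, write $1+ta=|\phi|^2$, where $\phi$ is outer and $\phi^{\pm1}$ are bounded. Then $(I+tT(a))^{-1}=T(1/\phi)T(1/\bar\phi)$ and $T(1/\bar\phi)k_w=k_w/\overline{\phi(w)}$. Hence
$$\langle(I+tT(a))^{-1}k_w,k_w\rangle=|\phi(w)|^{-2}=\prod_i(1+tx_i)^{-p_i}. \tag{3.1}$$

Let $\xi_i$ be independent gamma variables with shapes $p_i$ and scale 1. Their sum $\xi$ is exponential with mean 1, and it is independent of the vector of weights $\pi_i=\xi_i/\xi$. It follows that
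$$\mathbb E\pi_i=p_i,\qquad \mathbb E\pi_i\pi_j=\tfrac12(p_ip_j+\delta_{ij}p_i).$$
With $Y=\sum\pi_ix_i$, the product in (3.1) equals $\mathbb Ee^{-t\xi Y}=\mathbb E(1+tY)^{-1}$. Comparing powers of $t$ and approximating $f$ by polynomials, we get
$$\langle f(T(a))k_w,k_w\rangle=\mathbb Ef(Y).$$
By convexity, $h(Y)\le\sum\pi_ih(x_i)$ and $0\le g(Y)\le\sum\pi_ig(x_i)$. Therefore
$$\mathbb Ef(Y)\le\langle h(a)\rangle_w+\tfrac12\langle g(a)\rangle_w^2+\tfrac12\langle g(a)^2\rangle_w=\langle f(a)\rangle_w-v_{g(a)}(w).\qquad\square$$

To pass from kernels to singular values, we average the projections onto the kernels. For a positive measure $\nu$ on $\mathbb D$, define $W(\nu)$ by
$$\langle W(\nu)x,x\rangle=\int|\langle x,k_w\rangle|^2\,d\nu(w).$$
If $\nu$ is finite, then $W(\nu)$ is positive semidefinite with trace $\nu(\mathbb D)$. For a smooth superharmonic function $\phi$ on $\mathbb D$, put $d\nu_\phi=-\frac1{4\pi}\Delta\phi\,dS$, where $dS$ is area measure. The following lemma is due to Uchiyama; see [17].

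**Lemma 3.2.** *If $\phi$ is smooth and superharmonic in $\mathbb D$ and $0\le\phi\le\Lambda$, then $\|W(\nu_\phi)\|\le e\Lambda$.*

*Proof.* Let $\psi=-\phi/\Lambda$ and $F=e^\psi|x|^2$, where $x\in\mathcal H^2$. Then
$$\Delta F=e^\psi\big(|x|^2\Delta\psi+4|x'+x\,\partial_w\psi|^2\big)\ge e^{-1}|x|^2\Delta\psi\ge0.$$
Green's formula gives $\frac1{2\pi}\int_{|w|<r}\Delta F\,\log\frac r{|w|}\,dS\le\|x\|^2$ for $r<1$. Let $r\to1$ and use $2\log(1/|w|)\ge1-|w|^2$. $\square$

Bonsall [5] proved that the norm of a Hankel operator can be tested on reproducing kernels, and Treil [17] derived this from Uchiyama's lemma. We need a version for the first $n$ singular values, with a constant independent of $n$. The additional step is to truncate $v_b$ at a suitable level.

**Lemma 3.3.** *Let $b$ be real and continuous on $\mathbb T$. Let $X$ be bounded and Hermitian, with $\langle Xk_w,k_w\rangle\ge v_b(w)$ for all $w\in\mathbb D$. Then $\|H(b^+)\|_{2,n}^2\le24\|X\|_{1,n}$ for every $n$.*

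*Proof.* Write $v=v_b$ and $\beta=b^+$. Since $\langle b\rangle_w=b_0+2\operatorname{Re}\beta(w)$, the function $v$ is superharmonic and $d\nu_v=\pi^{-1}|\beta'|^2dS$. Since $b$ is continuous, $v(w)\to0$ as $|w|\to1$.

Fix $\lambda>\|X\|_{1,n}$. The set $\Omega=\{v\ge\lambda\}$ is a compact subset of $\mathbb D$. Choose a smooth, concave, nondecreasing function $\Phi$ with $\Phi(s)=s$ for $s\le\lambda$ and $\Phi\le3\lambda/e$. Then $\phi=\Phi(v)$ is superharmonic, and Lemma 3.2 gives $\|W(\nu_\phi)\|\le3\lambda$. The smooth function $\phi-v$ is supported in $\Omega$, so its Laplacian has integral zero. Thus
$$\nu_\phi=\nu_v\ \text{ on }\mathbb D\setminus\Omega,\qquad \nu_\phi(\Omega)=\nu_v(\Omega)=:\tau.$$

We claim that $\tau<3\lambda n$. Otherwise the eigenvalues of $W_1=\tau^{-1}W(\nu_\phi|_\Omega)$ are at most $1/n$ and have sum 1. The hypothesis on $X$ then gives
$$\lambda\le\operatorname{tr}(XW_1)\le\sum_j\sigma_j(X)\sigma_j(W_1)\le\|X\|_{1,n},$$
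a contradiction. Splitting $\nu_v$ into its parts outside and inside $\Omega$, we obtain
$$\|W(\nu_v)\|_{1,n}\le3\lambda+\tau/n\le6\lambda. \tag{3.2}$$

For polynomials $x,y$, consider the bilinear form
$$B(x,y)=\frac1\pi\int_{\mathbb D}x(w)\,(wy(w))'\,\overline{\beta'(w)}\,(1-|w|^2)\,dS .$$
Integration in polar coordinates gives, for $i,j\ge0$,
$$B(w^i,w^j)=\frac{j+1}{i+j+2}\,\overline{b_{i+j+1}},\qquad \frac1\pi\int_{\mathbb D}|(wy)'|^2(1-|w|^2)\,dS=\sum_j\frac{j+1}{j+2}|y_j|^2.$$
Let $Z$ be the matrix with entry $B(w^i,w^j)$ in row $j$ and column $i$. The first identity says that $Z+Z^T=\overline{H(b^+)}$. The second, with the Cauchy–Schwarz inequality, gives $|B(x,y)|^2\le\langle W(\nu_v)x,x\rangle\|y\|^2$. Hence $Z^*Z\le W(\nu_v)$, and by (3.2),
$$\|H(b^+)\|_{2,n}^2\le4\|Z\|_{2,n}^2\le24\lambda.$$
Let $\lambda$ decrease to $\|X\|_{1,n}$. $\square$

**Theorem 3.4.** *Let $a:\mathbb T\to\mathcal I$ be continuous. Let $f=g^2+h$, where $g$ and $h$ are continuous and convex on $\mathcal I$ and $g\ge0$. Then, in every unitarily invariant norm,*
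$$|||E_{f(a)}|||\ge\frac1{24}\,|||T(g(a)^2)-T(g(a))^2|||.$$
*In particular, if $f''\ge\mu>0$ on $\mathcal I$, then for every $n$*
$$\sum_{j=1}^n\sigma_j(E_{f(a)})\ge\frac\mu{48}\sum_{j=1}^ns_j^2. \tag{3.3}$$

*Proof.* By Lemma 3.1, we may apply Lemma 3.3 with $X=-E_{f(a)}$ and $b=g(a)$. Ky Fan's theorem gives the first claim. For (3.3), take $g(x)=\sqrt{\mu/2}\,(x-\min\mathcal I)$, so that $f-g^2$ is convex. $\square$

Since the sign of $f$ is irrelevant, (3.3) applies to the exponential and, for positive symbols, to the square root and the logarithm. These are the three functions tested in [3]. Other choices of $g$ avoid the minimum of $f''$. For example,
$$|||e^{T(a)}-T(e^a)|||\ge\tfrac1{24}|||T(e^a)-T(e^{a/2})^2|||,$$
and, for every integer $k\ge1$,
$$|||T(a)^{2k}-T(a^{2k})|||\ge\tfrac1{24}|||T(a^{2k})-T(|a|^k)^2|||.$$

The next example shows that (3.3) is not a general property of compressions of Hermitian operators. It is built on the classical unboundedness of triangular truncation.

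**Theorem 3.5.** *For every $\eta>0$ there are a Hermitian block tridiagonal Toeplitz matrix $T(a)$ and $f\in C^\infty(\mathbb R)$, with $\frac12\le f''\le3$, such that $\|E_{f(a)}\|<\eta\,\|T(a^2)-T(a)^2\|$.*

*Proof.* For $N\ge2$, let $\Gamma$ and $\Lambda$ be the $N\times N$ matrices with zero diagonal and off-diagonal entries $1/(i-j)$ and $1/|i-j|$, respectively. Hilbert's inequality gives $\|\Gamma\|\le\pi$. The matrix $\Lambda$ is Toeplitz with symbol $-2\log|1-z|$, so $\Lambda\ge-(2\log2)I$. Also $\|\Lambda\|\le N$, and $\lambda_{\max}(\Lambda)\ge\mathbf 1^T\Lambda\mathbf 1/N\to\infty$, where $\mathbf 1$ is the vector of ones.

Let $\Theta=\operatorname{diag}(1+\alpha/N)_{\alpha=1}^N$. For $k=(i-1)N+\alpha$ with $1\le i,\alpha\le N$, put $d_k=(1+\alpha/N)^{-1}\in[\frac12,1]$. Define
$$Y=\Gamma\otimes\Gamma+22I,\qquad G_{kl}=Y_{kl}/d_{\max(k,l)}.$$
Then $\|Y\|\le32$, and comparison of entries gives
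$$G=22\,I\otimes\Theta+\tfrac12\Gamma\otimes(\Theta\Gamma+\Gamma\Theta)+\tfrac1{2N}\Lambda\otimes(\mathbf 1\mathbf 1^T-I).$$
The first two terms add up to at least $(22-2\pi^2)I\ge2I$. The third is at least $-I$ and has an eigenvalue at least $\lambda_{\max}(\Lambda)/4$. Thus $G$ is positive definite, and we can fix $N$ so that $\|Y\|<\eta\|G\|$.

Choose a smooth $\phi:\mathbb R\to[\frac12,1]$ that equals $d_k$ near each $k=1,\dots,N^2$ and is constant on $(-\infty,1]$ and on $[N^2,\infty)$. For $\rho>1$ put $f(x)=x^2\phi(\log_\rho|x|)$, $f(0)=0$, and $x_k=\rho^k$. As $\rho\to\infty$, we have $f''=2\phi+O(1/\log\rho)$ uniformly, and the divided differences satisfy $f[x_k,0,x_l]\to d_{\max(k,l)}$. Fix $\rho$ so large that $\frac12\le f''\le3$ and that $Y'=(f[x_k,0,x_l]G_{kl})$ has norm less than $\eta\|G\|$.

With $X=\operatorname{diag}(x_k)$, set
$$a(z)=\begin{pmatrix}X&\epsilon z^{-1}G^{1/2}\\ \epsilon zG^{1/2}&0\end{pmatrix}=\operatorname{diag}(I,zI)\,a(1)\,\operatorname{diag}(I,z^{-1}I).$$
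One permutation of the coordinates turns $T(a)$ into $X\oplus a(1)\oplus a(1)\oplus\cdots$ and $T(f(a))$ into $[f(a(1))]_{11}\oplus f(a(1))\oplus f(a(1))\oplus\cdots$. Hence
$$\|E_{f(a)}\|=\|[f(a(1))]_{11}-f(X)\|,\qquad\|T(a^2)-T(a)^2\|=\epsilon^2\|G\|.$$
The function $f$ is a polynomial near $0$ and near each $x_k$. Expanding the resolvent in the Cauchy integral therefore gives $[f(a(1))]_{11}-f(X)=\epsilon^2Y'+O(\epsilon^3)$. Take $\epsilon$ small. $\square$

### 3.1. Computational aspects

Suppose that $f''\ge\mu>0$. By (3.3) with $n=1$, discarding the correction causes an error of at least $\mu s_1^2/48$ in the spectral norm. If some matrix of rank $r$ approximates the correction within $\epsilon$ in that norm, then
$$r\,\|E_{f(a)}\|\ge\frac\mu{48}\sum_{j\le n}s_j^2-n\epsilon\qquad\text{for every }n.$$
This restriction applies to every compression method.

The matrices $E^{(m)}_{f(a)}$, padded with zeros, converge strongly to $E_{f(a)}$. Thus (3.3) also holds for finite matrices, with $\liminf_{m\to\infty}$ on the left.

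## 4. Continuous functions: the order of each singular value

We now show that (3.3) is of the right order. Throughout this section, $\Pi$ is either $P$ or $P-z^mPz^{-m}$. The second choice corresponds to $T_m(a)$.

For $u\in L^\infty$ write $\nabla_uX=[u,X]=uX-Xu$. The first lemma bounds iterated commutators by products of single ones. Estimates of this type are classical in Schatten classes [12]. We derive the truncated form that we need from Theorem 2.2.

**Lemma 4.1.** *Let $k\le3$, $u_1,\dots,u_k\in L^\infty$, and $1/p=\sum1/p_i$ with $0<p_i<\infty$. Then*
$$\|\nabla_{u_1}\cdots\nabla_{u_k}\Pi\|_{p,n}\le C_p\prod_{i=1}^k\|\nabla_{u_i}P\|_{p_i,n}.$$

*Proof.* Fix $j$ and put $\rho(u)=\sigma_j(\nabla_uP)$. Since $\nabla_uP=QuP-PuQ$, this number bounds both $\sigma_j(QuP)$ and $\sigma_j(PuQ)$. Also $\rho(\bar u)=\rho(u)$.

Write $X\equiv Y$ if $\operatorname{rank}(X-Y)\le C(j-1)$, and $X\prec\epsilon$ if $X\equiv Y$ for some $Y$ with $\|Y\|\le C\epsilon$. Here $C$ stands for universal constants. If $X\prec\epsilon$ and $X'\prec\epsilon'$, then $XX'\prec\epsilon\epsilon'$.

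Given $u$ and $v$, Theorem 2.2 provides $\varphi$ and $\psi$ with $\|\varphi\|_\infty\le\rho(u)$ and $\|\psi\|_\infty\le\rho(v)$, such that $QvP\equiv Q\psi P$ and $QhP\equiv0$ for $h=u-\varphi$. Since $h\psi=\psi h$,
$$QhQ\psi P-Q\psi PhP=Q\psi(QhP)-(QhP)\psi P\equiv0.$$
It follows that
$$\nabla_u(QvP)\equiv[\varphi+PhQ,\ Q\psi P]. \tag{4.1}$$
We have $\rho(h)\le2\rho(u)$ and $\rho(\psi)\le\rho(v)$. Thus (4.1) gives $\nabla_u(QvP)\prec\rho(u)\rho(v)$. Taking adjoints gives the same bound for $\nabla_u(PvQ)$.

Now apply $\nabla_w$ to (4.1), for $w\in L^\infty$. Since $\nabla_w\varphi=0$, the bounds just proved yield
$$\nabla_w\nabla_u(QvP)\equiv[\nabla_w(PhQ),Q\psi P]+[\varphi+PhQ,\nabla_w(Q\psi P)]\prec\rho(w)\rho(u)\rho(v).$$
Again the same holds for $PvQ$.

Each $\nabla_u$ commutes with conjugation by $z^m$. Therefore, for both choices of $\Pi$ and a universal integer $C$,
$$\sigma_{C(j-1)+1}(\nabla_{u_1}\cdots\nabla_{u_k}\Pi)\le C\prod_i\sigma_j(\nabla_{u_i}P).$$
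Sum the $p$th powers over $j\le n$, and use the monotonicity of singular values and Hölder's inequality. $\square$

Fix $n$, $q\in(1,2]$ and a positive number $\delta\ge\|H\|_{q,n}$. Set
$$\theta=q-1,\qquad\gamma=2+\theta\in(2,3],\qquad p=q/\gamma\in(\tfrac12,\tfrac23].$$
Until the end of the proof of Theorem 4.4, constants depend only on $q$. Define
$$\Pi'=I-\Pi,\quad A=\Pi a\Pi+\Pi'a\Pi',\quad u_t=e^{\mathbf ita},\quad U_t=e^{\mathbf itA},\quad\tau_t(X)=u_tXU_{-t}.$$
The next lemma says that $t\mapsto\tau_t(I)$ has smoothness of order greater than two.

**Lemma 4.2.** *For all $t>0$, $\ \|(\tau_t-1)^3I\|_{p,n}\le C(t\delta)^\gamma$.*

*Proof.* Say that a family $X_t$ has *order* $\kappa>0$ if $\|X_t\|\le C$ and $\|X_t\|_{q/\kappa,n}\le C(t\delta)^\kappa$ for all $t>0$. By Hölder's inequality, orders add under multiplication. The second condition can be written as $\frac1n\sum_{j\le n}\sigma_j(X_t)^{q/\kappa}\le C(t\delta)^q$. Hence a family of order $\kappa$ also has every smaller positive order.

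Write $\nabla=\nabla_{u_t}$. The identity $\nabla P=\mathbf i\int_0^tu_s(\nabla_aP)u_{t-s}\,ds$ shows that $\nabla P$ has order 1. By Lemma 4.1, $\nabla^k\Pi$ has order $k$ for $k=1,2,3$. Put
$$B_t=\Pi u_t\Pi+\Pi'u_t\Pi',\qquad V_t=u_t-B_t=[\nabla\Pi,\Pi],\qquad F_t=U_t-B_t.$$
By the Leibniz rule, $\nabla^kV_t$ has order $k+1$ for $k=0,1,2$.

We next estimate $F_t$. The $B_s$ are contractions and $\|B_s-U_s\|=O(s^2)$, so $B_{t/N}^N\to U_t$ in norm. Taking the block diagonal part of $u_{2s}=u_s^2$ gives $B_{2s}=B_s^2+V_s^2$. Let $N$ run through $1,2,4,\dots$ and put $s=t/(2N)$. Then
$$F_t=\sum_N\big(B_s^{2N}-B_{2s}^N\big)=-\sum_N\sum_{i=0}^{N-1}B_s^{2i}\,V_s^2\,B_{2s}^{N-1-i}. \tag{4.2}$$
Since $q/2\le1<q$, we get
$$\|F_t\|_{q/2,n}^{q/2}\le C\sum_NN(t\delta/N)^q\le C(t\delta)^q.$$
Thus $F_t$ has order 2.

We claim that $\nabla F_t$ has order $\gamma$. Since $\nabla u_s=0$, we have $\|\nabla B_s\|_{q,n}=\|\nabla V_s\|_{q,n}\le Cs\delta$, and likewise with $2s$ in place of $s$. If $S$ is either of the two outer factors of a term in (4.2), it follows that $\|\nabla S\|_{q,n}\le Ct\delta$. Together with $\|\nabla S\|\le2$, this gives
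$$\|\nabla S\|_{q/\theta,n}\le C(t\delta)^\theta.$$
Moreover $\nabla V_s=[\nabla\nabla_{u_s}\Pi,\Pi]+[\nabla_{u_s}\Pi,\nabla\Pi]$. Since $\nabla P$ and $\nabla\Pi$ have order $\theta$, Lemma 4.1 gives
$$\|\nabla V_s\|_{q/(1+\theta),n}\le Cs\delta\,(t\delta)^\theta.$$
By the Leibniz rule, applying $\nabla$ to one term of (4.2) produces an operator whose $\|\cdot\|_{p,n}$ is at most $C(s\delta)^2(t\delta)^\theta$. Since $2p>1$,
$$\|\nabla F_t\|_{p,n}^p\le C(t\delta)^{\gamma p}\sum_NN^{1-2p}\le C(t\delta)^{\gamma p}.$$
This proves the claim.

Let $D=u_t-U_t=V_t-F_t$. By the above, $D$, $\nabla D$ and $\nabla^2D$ have orders $1$, $2$ and $\gamma$. Applying the identity $u_tX-XU_t=\nabla X+XD$ three times, we find
$$(\tau_t-1)^3I=\big(\nabla^2D+2(\nabla D)D+D\nabla D+D^3\big)U_{-3t}.$$
Every term on the right has order $\gamma$. $\square$

Let $\mathcal DX=aX-XA$, so that $\tau_t=e^{\mathbf it\mathcal D}$. If $\eta(x)=\int e^{\mathbf itx}d\nu(t)$ for a finite complex measure $\nu$, put $\eta(\mathcal D)X=\int\tau_t(X)\,d\nu(t)$. This covers smooth functions that are periodic or compactly supported. For intervals $J,J'$,
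$$\eta(x-y)=0\ \text{ on }J\times J'\quad\Longrightarrow\quad 1_J(a)\,\big(\eta(\mathcal D)X\big)\,1_{J'}(A)=0. \tag{4.3}$$
Indeed, for operators with finite spectra, $\eta(\mathcal D)$ multiplies the block of $X$ belonging to the eigenvalues $x,y$ by $\eta(x-y)$. In general, approximate the restrictions of $a$ and $A$ to the two spectral subspaces, in norm, by operators with finite spectra in $J$ and $J'$.

Fix a smooth $\psi$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. From now on $\eta(x)=\psi(x)-\psi(2x)$, which is supported in $\frac12\le|x|\le2$. Since $p<1$, we cannot estimate the integral defining $\eta(\mathcal D)$ by the triangle inequality. We replace it by trapezoidal sums and double the nodes, as is done for the Cauchy integral in [3, Section 4].

**Lemma 4.3.** *For all $L>0$, $\ \|\eta(\mathcal D/L)I\|_{p,n}\le C(\delta/L)^\gamma$.*

*Proof.* For $N=1,2,4,\dots$ let $\eta_N(x)=\sum_{k\in\mathbb Z}\eta(x-2\pi Nk)$. Put $\chi_1=\eta_1$ and, for $N\ge2$,
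$$\chi_N(x)=\eta_N(x)-\eta_{N/2}(x)=-\eta_N(x-\pi N).$$
Modulo its period $2\pi N$, the function $\chi_N$ is supported in an interval of length 4. On its support, $|e^{\mathbf ix/N}-1|$ is bounded below by a positive universal constant. Thus $\chi_N(x)/(e^{\mathbf ix/N}-1)^3$ and its second derivative are bounded uniformly in $N$. Expanding this quotient in a Fourier series and integrating by parts twice, we get
$$\chi_N(x)=(e^{\mathbf ix/N}-1)^3\sum_kc_ke^{\mathbf ikx/N},\qquad|c_k|\le CN^{-1}(1+|k|/N)^{-2}.$$
Since $2p>1$, we have $\sum|c_k|^p\le CN^{1-p}$. With $t=1/(NL)$, Lemma 4.2 gives
$$\|\chi_N(\mathcal D/L)I\|_{p,n}^p=\Big\|\sum_kc_k\tau_{kt}(\tau_t-1)^3I\Big\|_{p,n}^p\le CN^{1-p-q}(\delta/L)^{\gamma p}.$$
These bounds are summable over $N=1,2,4,\dots$. The partial sums of the $\chi_N$ are the $\eta_N$, and by (4.3) with $J=J'=\mathcal I$, we have $\eta_N(\mathcal D/L)=\eta(\mathcal D/L)$ for large $N$. $\square$

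**Theorem 4.4.** *Let $a:\mathbb T\to\mathcal I$ and $f:\mathcal I\to\mathbb R$ be continuous, and let $q>1$. For every $n$,*
$$\sigma_n(E_{f(a)})\le C_q\,\omega_2\big(f,\|H\|_{q,n}\big),$$
*where $C_q$ depends only on $q$. The same bound holds for $E^{(m)}_{f(a)}$, for every $m$.*

*Proof.* The mean $\|H\|_{q,n}$ increases with $q$, so we may assume $q\le2$. We may also assume $\delta=\|H\|_{q,n}>0$, since otherwise $a$ is constant.

Suppose first that $|f''|\le1$, and extend $f$ to $\mathbb R$ with the same property. Define
$$R_f(X)=f(a)X-Xf(A)-(aX-XA)f'(A).$$
The operator $A$ commutes with $\Pi$, and $\Pi(a-A)\Pi=0$. Hence the correction is $-\Pi R_f(I)\Pi$, restricted to the range of $\Pi$. Note that $R_f$ does not change when an affine function is added to $f$.

Let $X_0=\psi(\mathcal D/\delta)I$ and $X_l=\eta(\mathcal D/(2^l\delta))I$ for $l\ge1$. By (4.3), $I=\sum_{l\ge0}X_l$, and only finitely many terms are nonzero. The bound $\|X_0\|\le C$ and Lemma 4.3 give
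$$\|X_l\|_{p,n}\le C2^{-l\gamma},\qquad l\ge0. \tag{4.4}$$

Fix $l$ and put $L=2^l\delta$. Let $G_k$ and $G_k'$ be the spectral projections of $a$ and $A$ for the interval $[kL,(k+1)L)$. By (4.3), $G_kX_lG'_{k'}=0$ when $|k-k'|\ge3$. So $X_l$ is the sum of the 25 operators
$$Y=\sum_kG_kX_lG'_{k+d}=\Big(\sum_kG_k\Big)X_l\Big(\sum_kG'_{k+d}\Big),$$
where $|d|\le2$ and $k$ runs over one residue class modulo 5. Each satisfies $\|Y\|_{p,n}\le\|X_l\|_{p,n}$.

Let $f_k$ be $f$ minus its tangent line at $kL$. Using $f_k$ in place of $f$ on the $k$th block, we obtain
$$R_f(Y)=K_1Y-YK_2-(K_3Y-YK_4)K_5,$$
where, with sums over the same residue class,
$$K_1=\sum f_k(a)G_k,\qquad K_2=\sum f_k(A)G'_{k+d},\qquad K_3=\sum(a-kL)G_k,$$
$$K_4=\sum(A-kL)G'_{k+d},\qquad K_5=\sum f_k'(A)G'_{k+d}.$$
These are orthogonal sums. The first two have norm at most $CL^2$, and the other three have norm at most $CL$. Therefore $\|R_f(X_l)\|_{p,n}\le CL^2\|X_l\|_{p,n}$. Since $\gamma>2$, (4.4) gives
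$$\|R_f(I)\|_{p,n}^p\le C\delta^{2p}\sum_{l\ge0}2^{lp(2-\gamma)}\le C\delta^{2p}.$$
Thus the $n$th singular value of the correction is at most $C\delta^2$.

For general $f$, take $g$ from Theorem 2.1. The correction is linear in the function, and the correction of $f-g$ has norm at most $2\|f-g\|_\infty$. So the $n$th singular value is at most $C\delta^2\|g''\|_\infty+2\|f-g\|_\infty\le C\omega_2(f,\delta)$. $\square$

Apart from the constant, this bound cannot be improved for any function or any index.

**Theorem 4.5.** *Let $f$ be continuous on $\mathcal I$, let $n\ge1$ and let $\delta,\epsilon>0$. There is a Laurent polynomial $a$ with $a(\mathbb T)\subset\mathcal I$ and $\|H\|\le\delta$ such that $\sigma_n(E_{f(a)})\ge\frac12\omega_2(f,\delta)-\epsilon$.*

*Proof.* Take $0<h\le\delta$ and $x$ with $x\pm h\in\mathcal I$. Let $b$ equal $x+h$ on one half of $\mathbb T$ and $x-h$ on the other. Let $\ell$ be the affine function that agrees with $f$ at $x\pm h$. Then $f(b)=\ell(b)$, so $E_{f(b)}=(f-\ell)(T(b))$.

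By the Hartman–Wintner theorem [10], the spectrum of $T(b)$ is $[x-h,x+h]$. In particular, $x$ is in the essential spectrum, and
$$\sigma_n(E_{f(b)})\ge|f(x)-\ell(x)|=\tfrac12|f(x-h)-2f(x)+f(x+h)|.$$
The Fejér means $b_N$ of $b$ take values in $[x-h,x+h]$, so $\|H(b_N^+)\|\le h$. They converge to $b$ almost everywhere. Hence $T(b_N)$, $f(T(b_N))$ and $T(f(b_N))$ converge strongly to the corresponding operators for $b$. Use the lower semicontinuity of $\sigma_n$, and choose $x$, $h$ and $N$ suitably. $\square$

Theorems 4.4 and 4.5 together prove (1.3). We can now complete (1.2). From here on, $p$ denotes an arbitrary exponent.

**Corollary 4.6.** *Let $a:\mathbb T\to\mathcal I$ be continuous and let $|f''|\le M$ on $\mathcal I$. For $\frac12<p<\infty$ and every $n$,*
$$\sum_{j=1}^n\sigma_j(E_{f(a)})^p\le C_pM^p\sum_{j=1}^ns_j^{2p}. \tag{4.5}$$
*In particular, $|||E_{f(a)}|||\le CM\,|||H^*H|||$ in every unitarily invariant norm. Both statements also hold for $E^{(m)}_{f(a)}$.*

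*Proof.* Choose $1<q<2p$. Since $\omega_2(f,\delta)\le M\delta^2$, Theorem 4.4 gives
$$\sigma_j(E_{f(a)})^p\le CM^p\Big(\frac1j\sum_{i\le j}s_i^q\Big)^{2p/q}.$$
Hardy's inequality with exponent $2p/q>1$ gives (4.5). The case $p=1$ and Ky Fan's theorem give the second claim. $\square$

The restrictions on the exponents are already visible for a tridiagonal matrix, where $H$ has rank one.

**Theorem 4.7.** *Let $a(z)=(z+z^{-1})/2$. There are $f\in C^2[-1,1]$ and $c>0$ such that*
$$\sigma_n(E_{f(a)})\ge\frac c{(n\log n)^2},\qquad n\ge2.$$
*Consequently, (4.5) fails for every $0<p\le\frac12$, and Theorem 4.4 fails for every $0<q<1$.*

*Proof.* The sine transform diagonalizes $T(a)$. If $c_l$ are the Fourier coefficients of $f(\cos\vartheta)$, it gives $f(T(a))_{ij}=c_{i-j}-c_{i+j}$. Thus $E_{f(a)}=-(c_{i+j})_{i,j\ge1}$.

Let $\chi$ be a smooth, even, $2\pi$-periodic function with $0\le\chi\le1$ and mean $\frac12$, which vanishes near $0$ and $\pi$. Denote its Fourier coefficients by $\widehat\chi_l$. Define
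$$f(\cos\vartheta)=2\chi(\vartheta)\sum_{k\ge1}\epsilon_k\cos2^k\vartheta,\qquad\epsilon_k=k^{-2}4^{-k}.$$
The series converges in $C^2$, and $f$ vanishes near $\pm1$. Hence $f\in C^2[-1,1]$. Moreover $c_l=\sum_k\epsilon_k(\widehat\chi_{l-2^k}+\widehat\chi_{l+2^k})$.

Fix $k\ge4$ and put $N=2^{k-2}$. Take the submatrix of $-E_{f(a)}$ with rows $2^{k-1}-i$ and columns $2^{k-1}+j$, for $1\le i,j\le N$. Its entries are
$$c_{2^k+j-i}=\epsilon_k\widehat\chi_{j-i}+O(N^{-4}),$$
because all the other coefficients of $\chi$ that occur have index at least $N$ in modulus. The submatrix is therefore within $O(N^{-3})$ of $\epsilon_kT_N(\chi)$ in norm.

The eigenvalues of $T_N(\chi)$ lie in $[0,1]$ and have mean $\frac12$, so at least $N/4$ of them are at least $\frac13$. It follows that $\sigma_{N/4}(E_{f(a)})\ge\epsilon_k/4$ for large $k$. Monotonicity in $n$ gives the stated bound.

In particular, $\sum_n\sigma_n(E_{f(a)})^p=\infty$ for $p\le\frac12$, while the right side of (4.5) stays bounded. Finally, $\|H\|_{q,n}=\frac12n^{-1/q}$, so Theorem 4.4 with $q<1$ would give the impossible bound $\sigma_n(E_{f(a)})=O(n^{-2/q})$. $\square$

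### 4.1. Computational aspects

For a real symbol with $\|a'\|_{\mathcal W}=\sum|ia_i|<\infty$, splitting $H$ into antidiagonals gives $\sum s_j\le\|a'\|_{\mathcal W}$. Hence $\|H\|_{q,n}\le n^{-1/q}\|a'\|_{\mathcal W}$. If $|f''|\le M$ on the range of $a$, then for each $\epsilon>0$,
$$\sigma_n(E_{f(a)})\le C_\epsilon\,M\,\|a'\|_{\mathcal W}^2\,n^{-2+\epsilon}.$$
The same holds for all finite sizes. By comparison, (1.1) yields the rate $1/n$, for analytic $f$ and with the majorant $\widehat f''$ in place of $M$. Theorem 4.7 shows that no exponent above 2 is possible under a bound on $f''$ alone.

The two sides of (1.2) also bound single singular values from below. Suppose $0<\mu\le f''\le M$ and put $S_n=\sum_{j\le n}s_j^2$. For $N>n$,
$$\sigma_{n+1}(E_{f(a)})\ge\frac1{N-n}\Big(\frac\mu{48}S_N-CMS_n\Big).$$
For example, let $s_j\asymp j^{-\alpha}$ with $0<\alpha<\frac12$, and take $N$ to be a large fixed multiple of $n$. Together with $\sigma_n(E_{f(a)})\le CMS_n/n$, this gives $\sigma_n(E_{f(a)})\asymp n^{-2\alpha}$. The least rank that achieves spectral accuracy $\epsilon$ is then of order $\epsilon^{-1/(2\alpha)}$ for every such $f$.

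## 5. Conclusions

For a real scalar symbol and a function with $0<\mu\le f''\le M$, the correction of $f(T(a))$ is comparable to that of $T(a)^2$ in every unitarily invariant norm. In this setting, estimates of the correction can be improved beyond (1.2) only by a factor of order $M/\mu$. For a general continuous function, the worst case of each singular value is described by (1.3).

We have not decided whether Theorem 4.4 holds for $q=1$, or whether the lower bound (3.3) has an analogue for sums of $p$th powers with $p<1$. The constant $1/48$ has not been optimized. The function $f(x)=x^2$ shows that it cannot exceed $1/2$.
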